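\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\lmo}{\mathrm{lmo}}
\newcommand{\alignop}{\mathrm{align}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}

\title{A Short Convergence Proof for Boosted Stochastic Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nandhan, Khademi and Silveti-Falls proved that boosted stochastic Frank-Wolfe
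converges at the rate $\cO(1/\sqrt T+\sqrt C)$ on smooth nonconvex objectives
and $\cO(1/T+\sqrt C)$ on quasar-convex ones, where $C$ is the persistent noise
of the gradient estimator. We give a short, self-contained proof under the same
hypotheses. Once summed over time, the recursions for the estimator and the
objective form a triangular system of three inequalities, which one substitution
and Cauchy--Schwarz solve. No Lyapunov function or auxiliary parameter is needed.
We recover all of their explicit bounds for general estimators, apart from a
factor $2$ omitted from one formula, which we show to be false as printed. The
argument also removes the logarithm from their any-time nonconvex rate.
\end{abstract}

\section{Introduction}

The Frank-Wolfe (FW) method \cite{FW} minimizes a smooth function over a compact
convex set by moving towards minimizers of linear models. These directions can
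make a wide angle with the negative gradient. Combettes and Pokutta \cite{CP}
narrow the angle by combining several linear minimizers, a procedure called
boosting. Nandhan, Khademi and Silveti-Falls \cite{NKS} gave the boosted step the
length of an ordinary FW step and fed it a stochastic gradient estimator. Their
main result is that this algorithm, BSFW, converges for every estimator
satisfying two second-moment recursions due to Nazykov et al.\ \cite{Naz}. The
nonconvex case is \cite[Theorem 4.7]{NKS}, and the quasar-convex case is
\cite[Theorems 4.5 and 4.6]{NKS}.

Their proof couples the objective to the estimator at every iteration. Young's
inequality, with a free parameter, turns the error in the descent inequality into
a squared error. A Lyapunov function with two more coefficients absorbs that
square. The coefficients are tuned, the resulting recursion is solved for each
step schedule, and the free parameter is optimized at the end.

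This coupling is unnecessary, because the estimator recursions do not involve the
objective value. Summing them bounds the total squared error in terms of the
total squared step decay. By Cauchy--Schwarz, that is all the summed descent
inequality needs.

\paragraph{Contributions}
There are three.

\emph{A shorter proof:} The nonconvex theorem follows from one pathwise descent
inequality and three telescoping sums. The complete argument consists of
Lemmas~\ref{lem:align} and~\ref{lem:descent} and Appendix~\ref{app:ncv}. It
quotes no result from \cite{NKS,CP,Naz}.

\emph{Unification:} The same three sums, with weights, prove the quasar-convex
theorems. A single calculation covers the any-time schedule and all three regimes
of the horizon-dependent schedule.

\emph{Sharper bounds:} We obtain the quasar-convex constants stated in
\cite{NKS}, where the proofs end with a square-root term twice as large. We
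correct one nonconvex constant, and we improve the any-time nonconvex rate for
$C=0$ from $\cO(\ln T/\sqrt T)$ to $\cO(1/\sqrt T)$.

\paragraph{Related work}
The closest analyses are \cite{NKS} and its unboosted predecessor \cite{Naz}.
Both use a Lyapunov function, and we know of no other proof at this level of
generality. Optimizing the parameter in Young's inequality amounts to
Cauchy--Schwarz, which is why our bounds have the same form as theirs.

The individual tools are known. Feasibility and alignment of the boosted
direction are \cite[Proposition 3.1]{CP}, and their consequences for the
normalized step are \cite[Lemmas B.1 and C.1]{NKS}. We reprove what we need.
Richt\'arik and Tovmasyan \cite[Theorem 4]{RT} isolate the same two properties of
a step, its length and its linear decrease, in the convex setting. Descent
inequalities that are linear in the gradient error are standard for stochastic
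FW \cite{MHK,Braun}. Lemma~\ref{lem:descent} itself appears in
\cite[Appendix C.3.7]{NKS}, where it is used only for the Heavy Ball estimator.

For particular estimators, the error has been bounded in a separate step before,
either at each iteration \cite{MHK,Neg} or cumulatively \cite{Yuan}. Our
contribution is to observe that cumulative bounds suffice for the general theorem
with its explicit constants. Our estimate of the weights is the usual one for the
step $2/(t+2)$ \cite{Jaggi}. Discarding early iterates to remove a logarithm is
also a familiar device; see, e.g., \cite{RSS}.

\section{Preliminaries}

The problem is
\begin{equation}\tag{P}
  f^\star=\min_{x\in\cC}f(x),
\end{equation}
with $f$ continuously differentiable and $\cC\subset\mathbb R^n$ nonempty,
compact and convex. The linear minimization oracle and the Frank-Wolfe gap are
\[
  \lmo(v)=\argmin_{s\in\cC}\langle v,s\rangle,
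  \qquad
  \gap(x)=\max_{y\in\cC}\langle\nabla f(x),x-y\rangle .
\]

\paragraph{Assumptions}
Norms are Euclidean. The first assumption is always in force, and the second only
where stated.

\begin{assumption}[$L$-Smoothness]\label{as:smooth}
For some $L>0$ and all $x,y\in\cC$,
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.
\end{assumption}

\begin{assumption}[Quasar-Convexity]\label{as:quasar}
For some $\rho\in(0,1]$, some minimizer $x^\star$ and all $x\in\cC$,
$\langle\nabla f(x),x-x^\star\rangle\ge\rho\,(f(x)-f^\star)$.
\end{assumption}

\paragraph{Notation}
We keep the notation of \cite{NKS}. The diameter of $\cC$ is $D$. At the iterate
$x^t$ the gradient estimate is $m^t$, its error is $\Delta^t=m^t-\nabla f(x^t)$,
and $F_t=f(x^t)-f^\star$. We fix $T\ge1$, and sums and minima over $t$ run over
$0\le t<T$ unless indicated. Constants hidden in $\cO(\cdot)$ depend on neither
$T$ nor $C$.

\section{Methods}

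This section recalls the algorithm of \cite{NKS}.

\subsection{Boosting}

Let $\alignop(a,b)=\langle a,b\rangle/(\|a\|\|b\|)$, with the convention
$\alignop(a,0)=-1$. Fix an integer $K\ge1$ and a tolerance $\delta\in(0,1]$.
Given $x\in\cC$ and $m\in\mathbb R^n$, start from $\psi=0$ and $\Lambda=0$, and
perform at most $K$ rounds of the following.
\begin{enumerate}
\item Set $r=-m-\psi$ and take $v\in\lmo(-r)$. The point $v$ of the first round
  is called $s$, so $s\in\lmo(m)$.
\item If $\psi=0$, set $u=v-x$. Otherwise take $u\in\{v-x,\,-\psi/\|\psi\|\}$
  maximizing $\langle r,u\rangle$. Stop if $u=0$.
\item Set $\lambda=\langle r,u\rangle/\|u\|^2$. Stop if
  $\alignop(-m,\psi+\lambda u)<\alignop(-m,\psi)+\delta$.
\item \emph{Accept} the round: replace $\Lambda$ by $\Lambda+\lambda$ if
  $u=v-x$, and by $\Lambda(1-\lambda/\|\psi\|)$ otherwise. Then replace $\psi$
  by $\psi+\lambda u$.
\end{enumerate}
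The outputs are $s$ and $\tilde d=\psi/\Lambda$, with $\tilde d=0$ if
$\Lambda=0$.

\subsection{Step Size Strategy}

BSFW takes a vector $m^{\mathrm{init}}$ and a deterministic step decay
$\eta_t\in(0,1]$, and starts at $x^0\in\lmo(m^{\mathrm{init}})$. At iteration $t$
it boosts $(x^t,m^t)$ to get $s^t$ and $\tilde d^t$, and sets
\[
  \gamma_t=\min\Big\{\eta_t\frac{\|s^t-x^t\|}{\|\tilde d^t\|},\,1\Big\},
  \qquad
  x^{t+1}=
  \begin{cases}
    x^t+\gamma_t\tilde d^t,&\gamma_t<1,\\
    x^t+\eta_t(s^t-x^t),&\gamma_t=1,
  \end{cases}
\]
where $\gamma_t=1$ if $\tilde d^t=0$.

\begin{remark}
The requirement $\eta_t\le1$ is part of the algorithm in \cite{NKS}, although the
quasar-convex schedules there can violate it when $\rho$ is small. Our
quasar-convex results use it only for feasibility, so they remain valid for
larger $\eta_t$ whenever the iterates stay in $\cC$. They also allow an offset
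$\nu\ge2/\rho$, which guarantees $\eta_t\le1$.
\end{remark}

\section{Analysis}

We state the results here and prove them in Appendix~\ref{app:proofs}. The main
ones are Theorems~\ref{thm:quasar} and~\ref{thm:ncv}.

\subsection{Deterministic Setting}

The bounds for exact gradients are by-products of the stochastic proofs.

\begin{proposition}[Exact Gradients]\label{prop:det}
Let Assumption~\ref{as:smooth} hold and run BSFW with $m^t=\nabla f(x^t)$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:quasar}, if $\eta_t=\frac2{\rho(t+\nu)}$ with
  $\nu\ge2$, then
  $F_T\le\frac{\nu^2F_0}{(T+\nu)^2}+\frac{2LD^2}{\rho^2(T+\nu)}$.
  The first term can be omitted when $\nu=2$.
\item[(ii)] If $\eta_t=1/\sqrt T$, then
  $\min_t\gap(x^t)\le(F_0+LD^2/2)/\sqrt T$.
\item[(iii)] If $\eta_t=1/\sqrt{t+1}$ and $T\ge2$, then
  $\min_t\gap(x^t)\le3LD^2/\sqrt T$.
\end{enumerate}
\end{proposition}

\begin{remark}
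Parts (i) and (ii) contain \cite[Theorems 4.1 and B.6]{NKS}. Part (iii) has the
rate of \cite[Theorem 4.3]{NKS}, but not its numerator $F_0+LD^2$. The derivation
of that numerator treats the differences $f(x^t)-f(x^{t+1})$ as nonnegative,
which BSFW does not guarantee. We make no claim about that constant.
\end{remark}

\subsection{Stochastic Setting}

We need only the unconditional form of \cite[Assumption 3]{NKS}, which follows
from it by taking expectations. We do not revisit its verification for
individual estimators.

\begin{assumption}[Estimator Recursions \cite{Naz,NKS}]\label{as:est}
There are $A,B,C,E\ge0$, $\rho_1,\rho_2\in(0,1]$ and random variables $\sigma_t$
such that, for all $t\ge0$,
\begin{align}
  \Ex\|\Delta^{t+1}\|^2
    &\le(1-\rho_1)\,\Ex\|\Delta^t\|^2+A\,\Ex\sigma_t^2+BD^2\eta_t^2+C,
    \label{eq:delta}\\
  \Ex\sigma_{t+1}^2
    &\le(1-\rho_2)\,\Ex\sigma_t^2+ED^2\eta_t^2.
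    \label{eq:sigma}
\end{align}
\end{assumption}

The initial moments enter the bounds, here as in \cite{NKS}, and are taken to be
finite. All later moments are then finite too. Put $\mu=\min\{\rho_1,\rho_2\}$
and, for $\kappa\in\{1,2\}$,
\[
  Z_\kappa=\frac{\kappa}{\rho_1}
    \Big(\Ex\|\Delta^0\|^2+\frac{\kappa A}{\rho_2}\,\Ex\sigma_0^2\Big),
  \qquad
  M_\kappa=\frac{\kappa}{\rho_1}\Big(B+\frac{\kappa AE}{\rho_2}\Big).
\]

\begin{theorem}[Stochastic Quasar-Convex Problems]\label{thm:quasar}
Let Assumptions~\ref{as:smooth}--\ref{as:est} hold. Take $\nu\ge4/\mu$ and an
integer $0\le t_0\le T$, and run BSFW with $\eta_t=2/(\rho\nu_t)$, where
$\nu_t=\nu+\max\{t-t_0,0\}$. Set
\[
  P=e^{-2t_0/\nu}\,\frac{\nu^2}{\nu_T^2},\qquad S=\frac4{\rho^2\nu_T}.
\]
Then
\begin{equation}\label{eq:quasar}
  \Ex F_T\le P\,\Ex F_0+\frac{LD^2}2S
  +2D\sqrt{S\Big(PZ_2+M_2D^2S+\frac{2CT}{\rho_1}\Big)} .
\end{equation}
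In particular, $\Ex F_T=\cO(1/T+\sqrt C)$ whenever $\nu_T\ge T/2$.
\end{theorem}

\begin{remark}\label{rem:schedules}
Both schedules of \cite{NKS} have $\nu=4/\mu$ and $\nu_T\ge T/2$. The any-time
schedule \cite[Theorem 4.6]{NKS} is the case $t_0=0$. With $d=2/\mu$, the
horizon-dependent schedule \cite[Theorem 4.5]{NKS} is the case $t_0=T$ if
$T\le d$, and $t_0=\lfloor T/2\rfloor$ otherwise.
\end{remark}

\begin{theorem}[Stochastic Nonconvex Problems]\label{thm:ncv}
Let Assumptions~\ref{as:smooth} and~\ref{as:est} hold. Run BSFW with any step
decay, and set $S=\sum_t\eta_t^2$. Then
\begin{equation}\label{eq:ncv}
  \sum_t\eta_t\,\Ex\,\gap(x^t)\le\Ex F_0+\frac{LD^2}2S
  +2D\sqrt{S\Big(Z_1+M_1D^2S+\frac{CT}{\rho_1}\Big)} .
\end{equation}
In particular, for $\eta_t=1/\sqrt T$,
\begin{equation}\label{eq:ncvfixed}
  \Ex\min_t\gap(x^t)\le\frac{\Ex F_0+LD^2/2}{\sqrt T}
  +2D\sqrt{\frac{Z_1+M_1D^2}T+\frac C{\rho_1}}
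  =\cO\Big(\frac1{\sqrt T}+\sqrt C\Big).
\end{equation}
\end{theorem}

\begin{corollary}[Any-Time Rate without a Logarithm]\label{cor:anytime}
Under Assumptions~\ref{as:smooth} and~\ref{as:est}, the step decay
$\eta_t=1/\sqrt{t+1}$ also gives $\Ex\min_t\gap(x^t)=\cO(1/\sqrt T+\sqrt C)$.
\end{corollary}

\begin{remark}
These results contain \cite[Theorems 4.5--4.7]{NKS} and the explicit bounds of
\cite[Theorems B.9, B.10 and B.13]{NKS}. They give \cite[Theorem B.12]{NKS} with
$2D$ in place of $D$ before the square root. The proof in \cite{NKS} also yields
$2D$, and drops the factor in its last equality. Appendix~\ref{app:example}
disproves the version with $D$.
\end{remark}

\appendix
\bigskip
\begin{center}\Large\textbf{Appendices}\end{center}

Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:discussion}
compares our constants with those of \cite{NKS} and is not used in the proofs.

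\section{Proofs of Main Results}\label{app:proofs}

Boosting enters only through the first lemma.

\begin{lemma}[Length and Alignment]\label{lem:align}
The iterates lie in $\cC$, and $z^t=(x^{t+1}-x^t)/\eta_t$ satisfies
\[
  \|z^t\|\le D,\qquad
  \langle m^t,z^t\rangle\le\langle m^t,y-x^t\rangle\quad\text{for all }y\in\cC .
\]
\end{lemma}

\begin{proof}
Drop the index $t$ and assume inductively that $x\in\cC$. If $\gamma=1$, then
$z=s-x$ and all claims are immediate.

Otherwise $\tilde d\ne0$, so the first round was accepted. Any round with $u=v-x$
has $\lambda\ge0$, because $v$ maximizes $\langle r,\cdot\rangle$ on $\cC$. Since
the zero vector is never accepted, the first round made $\psi$ a positive
multiple of $s-x$, with positive alignment. Later rounds only increase the
alignment. No scalar multiple of a positively aligned vector is better aligned,
so every accepted round has $u=v-x$. Hence $\Lambda>0$, the point $x+\tilde d$ is
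a convex combination of the accepted points $v$, and $x+\gamma\tilde d\in\cC$.

Finally, $z=\|s-x\|\,\tilde d/\|\tilde d\|$ has the same length as $s-x$ and is
at least as well aligned with $-m$. Thus $\|z\|\le D$ and
$\langle m,z\rangle\le\langle m,s-x\rangle\le\langle m,y-x\rangle$.
\end{proof}

\begin{lemma}[Pathwise Descent]\label{lem:descent}
Under Assumption~\ref{as:smooth},
\begin{equation}\label{eq:descent}
  F_{t+1}\le F_t-\eta_t\gap(x^t)+2D\eta_t\|\Delta^t\|+\frac{LD^2}2\eta_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ attain the maximum in $\gap(x^t)$, and put $q=z^t-(y-x^t)$. By
Lemma~\ref{lem:align}, $\langle m^t,q\rangle\le0$ and $\|q\|\le2D$. Therefore
\[
  \langle\nabla f(x^t),z^t\rangle+\gap(x^t)
  =\langle m^t-\Delta^t,q\rangle\le2D\|\Delta^t\| .
\]
Insert this into the smoothness bound
$F_{t+1}\le F_t+\eta_t\langle\nabla f(x^t),z^t\rangle+\frac L2\eta_t^2\|z^t\|^2$.
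\end{proof}

The next two subsections are independent of each other. The second is the
unweighted version of the first.

\subsection{Quasar-Convex Case}\label{app:quasar}

\begin{proof}[Proof of Theorem~\ref{thm:quasar}]
Put $\theta_t=\rho\eta_t=2/\nu_t$ and $w_t=\prod_{j=t}^{T-1}(1-\theta_j)$, with
$w_T=1$. Write $\cW[y_t]=\sum_tw_{t+1}\Ex y_t$. Since $w_{t+1}(1-\theta_t)=w_t$,
\begin{equation}\label{eq:tele}
  \cW\big[y_{t+1}-(1-\theta_t)y_t\big]=\Ex y_T-w_0\,\Ex y_0 .
\end{equation}

We first bound the weights. For $t<t_0$ we have $1-\theta_t\le e^{-2/\nu}$. For
$t\ge t_0$ we have $1-\theta_t\le(1-1/\nu_t)^2\le\nu_t^2/\nu_{t+1}^2$. Hence
$w_0\le P$. Also, $\nu_{t+1}\le\nu_t+1$ gives
\[
  \frac1{\nu_{t+1}}-\frac{1-\theta_t}{\nu_t}
  \ge\frac{\nu_t-1}{\nu_t^2}-\frac{\nu_t-2}{\nu_t^2}
  =\frac{\rho^2\eta_t^2}4 ,
\]
so \eqref{eq:tele} with $y_t=1/\nu_t$ yields $\cW[\eta_t^2]\le S$.

Now sum \eqref{eq:sigma}, \eqref{eq:delta} and \eqref{eq:descent} using
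\eqref{eq:tele}. In the first two, use $1-\rho_i\le(1-\theta_t)-\rho_i/2$, which
holds because $\theta_t\le\mu/2$, and discard the nonnegative terminal term. In
the third, use $\gap(x^t)\ge\rho F_t$, which follows from
Assumption~\ref{as:quasar}. This gives
\begin{align}
  \tfrac{\rho_2}2\,\cW[\sigma_t^2]
    &\le P\,\Ex\sigma_0^2+ED^2S,\notag\\
  \tfrac{\rho_1}2\,\cW[\|\Delta^t\|^2]
    &\le P\,\Ex\|\Delta^0\|^2+A\,\cW[\sigma_t^2]+BD^2S+CT,\notag\\
  \Ex F_T
    &\le w_0\,\Ex F_0+\tfrac{LD^2}2S+2D\,\cW[\eta_t\|\Delta^t\|].
    \label{eq:Fsum}
\end{align}
Substituting the first line into the second gives
$\cW[\|\Delta^t\|^2]\le PZ_2+M_2D^2S+2CT/\rho_1$. By Cauchy--Schwarz,
$\cW[\eta_t\|\Delta^t\|]\le\sqrt{S\,\cW[\|\Delta^t\|^2]}$, and \eqref{eq:quasar}
follows from the third line. If $\nu_T\ge T/2$, then $P\le4\nu^2/T^2$ and
$S\le8/(\rho^2T)$, which gives the rate.
\end{proof}

\subsection{Nonconvex Case}\label{app:ncv}

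\begin{proof}[Proof of Theorem~\ref{thm:ncv}]
Sum \eqref{eq:sigma}, \eqref{eq:delta} and the expectation of \eqref{eq:descent}
over $t$, and discard the nonnegative terminal terms:
\begin{align*}
  \rho_2\sum_t\Ex\sigma_t^2
    &\le\Ex\sigma_0^2+ED^2S,\\
  \rho_1\sum_t\Ex\|\Delta^t\|^2
    &\le\Ex\|\Delta^0\|^2+A\sum_t\Ex\sigma_t^2+BD^2S+CT,\\
  \sum_t\eta_t\,\Ex\,\gap(x^t)
    &\le\Ex F_0+\frac{LD^2}2S+2D\sum_t\eta_t\,\Ex\|\Delta^t\| .
\end{align*}
Substituting the first line into the second gives
$\sum_t\Ex\|\Delta^t\|^2\le Z_1+M_1D^2S+CT/\rho_1$. By Cauchy--Schwarz,
$\sum_t\eta_t\Ex\|\Delta^t\|\le(S\sum_t\Ex\|\Delta^t\|^2)^{1/2}$, and
\eqref{eq:ncv} follows from the third line. Its left side is at least
$(\sum_t\eta_t)\,\Ex\min_t\gap(x^t)$. For $\eta_t=1/\sqrt T$ we have $S=1$ and
$\sum_t\eta_t=\sqrt T$, which gives \eqref{eq:ncvfixed}.
\end{proof}

\subsection{By-Products}

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
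Let $k=\lfloor T/2\rfloor$. Then
\begin{equation}\label{eq:half}
  \sum_{t=k}^{T-1}\eta_t^2\le\frac{T-k}{k+1}\le1,\qquad
  \sum_{t=k}^{T-1}\eta_t\ge\frac{T-k}{\sqrt T}\ge\frac{\sqrt T}2 .
\end{equation}
Since $\eta_t\le1$, iterating \eqref{eq:sigma} and then \eqref{eq:delta} shows
that $\Ex\sigma_t^2=\cO(1)$ and $\Ex\|\Delta^t\|^2=\cO(1+C)$ uniformly in $t$.
Also $F_k\le\max_\cC f-f^\star$. Start the three sums of Appendix~\ref{app:ncv}
at $k$ instead of $0$. They give
$\frac{\sqrt T}2\,\Ex\min_t\gap(x^t)=\cO(1+\sqrt{CT})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Inequality \eqref{eq:Fsum} and the bound $w_0\le P$ need only $\nu\ge2$. With
$t_0=0$ and $\Delta^t=0$ they give (i), and $w_0=0$ when $\nu=2$. Summing
\eqref{eq:descent} gives (ii).

For (iii), smoothness between $x^t$ and a minimizer gives
$\gap(x^t)\ge F_t-LD^2/2$. Thus \eqref{eq:descent} implies
$F_{t+1}\le(1-\eta_t)F_t+\eta_tLD^2$. As $\eta_0=1$, we get $F_t\le LD^2$ for all
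$t\ge1$. Now sum \eqref{eq:descent} from $k=\lfloor T/2\rfloor\ge1$ to $T-1$ and
use \eqref{eq:half}.
\end{proof}

\section{Additional Discussions}\label{app:discussion}

\subsection{Recovering the Explicit Constants}

The bounds of \cite{NKS} are written in terms of the initial value $r_0$ of a
Lyapunov function and an optimized parameter $\alpha^\star$. In our notation,
\[
  \alpha^\star=LD\sqrt{\bar S/U},\qquad
  \Ex r_0=\Ex F_0+D\sqrt{\bar S/U}\,Z_\kappa ,
\]
with $\kappa$, $\bar S$ and $U$ as specified below. These expressions require
$U>0$, whereas ours do not. The comparison uses only
\begin{equation}\label{eq:tangent}
  \sqrt{U+z}\le\sqrt U+\frac z{2\sqrt U}\qquad(z\ge0).
\end{equation}

\paragraph{Quasar-convex case}
Here $\kappa=2$ and $U=M_2D^2\bar S+2CT/\rho_1$. Both stated bounds read
\begin{equation}\label{eq:printed}
  \Ex F_T\le\bar P\,\Ex r_0+\frac{LD^2}2\bar S+D\sqrt{\bar SU}.
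\end{equation}
In \cite[Theorems 4.6 and B.10]{NKS}, where $t=T$ as in the proof given there,
\[
  \bar P=\frac{4\nu^2}{(T+\nu)^2},\qquad\bar S=\frac{16}{\rho^2(T+\nu)} .
\]
In \cite[Theorem B.9]{NKS},
\[
  \bar P=e^{1-T/(2d)},\qquad\bar S=\frac{32}{\rho^2(T+d)} .
\]
By Remark~\ref{rem:schedules}, the first case has $\nu_T=T+\nu$. The second has
$\nu=2d\ge4$, $t_0\ge T/2-1$ and $\nu_T\ge(T+d)/2$. In both cases, therefore,
$P\le\bar P$ and $S\le\bar S/4$. By \eqref{eq:tangent}, the last term of
\eqref{eq:quasar} is at most
\[
  D\sqrt{\bar S(U+\bar PZ_2)}
  \le D\sqrt{\bar SU}+\tfrac12\bar PD\sqrt{\bar S/U}\,Z_2 .
\]
So \eqref{eq:quasar} implies \eqref{eq:printed}.

\paragraph{Nonconvex case}
Here $\kappa=1$. For any $\bar S\ge\sum_t\eta_t^2$ and any positive
$U\ge M_1D^2\bar S+CT/\rho_1$, inequalities \eqref{eq:ncv} and \eqref{eq:tangent}
give
\begin{equation}\label{eq:printedncv}
  \Ex\min_t\gap(x^t)\le
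  \frac{\Ex r_0+LD^2\bar S/2+2D\sqrt{\bar SU}}{\sum_t\eta_t}.
\end{equation}
For $\eta_t=1/\sqrt{t+1}$, take $\bar S=1+\ln T$ and
$U=(M_1+B/\rho_1)D^2\bar S+CT/\rho_1$. Since $\sum_t\eta_t\ge2(\sqrt{T+1}-1)$,
this gives \cite[Theorem B.13]{NKS}. For $\eta_t=1/\sqrt T$, take $\bar S=1$ and
$U=M_1D^2+CT/\rho_1$. This gives \cite[Theorem B.12]{NKS} with $2D\sqrt{U/T}$ in
place of the printed $D\sqrt{U/T}$.

\subsection{The Factor 2 Cannot Be Dropped}\label{app:example}

We construct a run with $\eta_t=\eta=1/\sqrt T$ that violates
\cite[Theorem B.12]{NKS} as printed, for all large $T$. Take
\[
  \cC=\operatorname{conv}\{(10,0),(-1,1),(-1,-1)\},\qquad f(x)=-5x_1,
\]
with $L=1$, $K=2$ and $\delta=1/4$. Then $D^2=122$.

Boost at $x=(0,-h)$ with $m=-(a,2)$. Suppose first that $h=0$ and $a$ is near
$1$. The first round selects $s=(10,0)$ and gives $\psi=(a,0)$. The second has
$r=(0,2)$, selects $u=(-1,1)$, and gives $\psi=(a-1,1)$ and $\Lambda=1+a/10$. It
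is accepted, because at $a=1$ the alignment rises from $1/\sqrt5$ to $2/\sqrt5$.
All comparisons made in these rounds are strict, so the output is continuous in
$(h,a)$ near $(0,1)$. By the intermediate value theorem, for small $h$ there is
$a=a(h)$ for which $\tilde d$ is vertical, with $a(h)\to1$ and
$\tilde d\to(0,10/11)$ as $h\to0$.

Choose $h=10\eta/\sqrt{4-\eta^2}$, so that
$\eta\|s-x\|=\eta\sqrt{100+h^2}=2h$. For large $T$ we have $\gamma<1$, and BSFW
moves from $(0,-h)$ to $(0,h)$. By symmetry, the estimate $-(a,-2)$ moves it
back. Take $m^{\mathrm{init}}=0$, $x^0=(0,-h)\in\lmo(0)$ and
$m^t=-(a,2(-1)^t)$. The iterates then alternate between these two points, and
$\gap(x^t)=50$ for every $t$.

The squared error is the constant $C=(5-a)^2+4$, which tends to $20$ as
$T\to\infty$. Assumption~\ref{as:est} holds, also in its conditional form, with
$\rho_1=\rho_2=1$, $A=B=E=0$ and $\sigma_t=0$. The printed bound is
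\[
  \frac{50+D\sqrt{C/T}+D^2/2}{\sqrt T}+D\sqrt C
  \;\longrightarrow\;\sqrt{2440}<50 ,
\]
so it fails for large $T$. This does not affect the rate in
\cite[Theorem 4.7]{NKS}, and we do not claim that the factor $2$ is optimal.

\begin{thebibliography}{99}

\bibitem{Braun}
G.~Braun, A.~Carderera, C.~W. Combettes, H.~Hassani, A.~Karbasi, A.~Mokhtari, and
S.~Pokutta. Conditional gradient methods. arXiv:2211.14103, 2022.

\bibitem{CP}
C.~W. Combettes and S.~Pokutta. Boosting Frank-Wolfe by chasing gradients.
In \emph{ICML}, 2020. arXiv:2003.06369.

\bibitem{FW}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{Jaggi}
M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
In \emph{ICML}, 2013.

\bibitem{MHK}
A.~Mokhtari, H.~Hassani, and A.~Karbasi. Stochastic conditional gradient methods:
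From convex minimization to submodular maximization.
\emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1804.09554.

\bibitem{NKS}
N.~Nandhan, A.~Khademi, and A.~Silveti-Falls. Boosted stochastic Frank-Wolfe for
constrained nonconvex optimization. arXiv:2605.25255, May 2026.

\bibitem{Naz}
R.~Nazykov, A.~Shestakov, V.~Solodkin, A.~Beznosikov, G.~Gidel, and A.~Gasnikov.
Stochastic Frank-Wolfe: Unified analysis and zoo of special cases.
In \emph{AISTATS}, 2024. arXiv:2406.06788.

\bibitem{Neg}
G.~N\'egiar, G.~Dresdner, A.~Tsai, L.~El~Ghaoui, F.~Locatello, R.~M. Freund, and
F.~Pedregosa. Stochastic Frank-Wolfe for constrained finite-sum minimization.
In \emph{ICML}, 2020. arXiv:2002.11860.

\bibitem{RSS}
A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent optimal for
strongly convex stochastic optimization. In \emph{ICML}, 2012. arXiv:1109.5647.

\bibitem{RT}
P.~Richt\'arik and Z.~Tovmasyan. Frank-Wolfe is approximate broximal gradient
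descent. arXiv:2611.02942, 2026.

\bibitem{Yuan}
G.~Yuan. Adaptive Lipschitz-free conditional gradient methods for stochastic
composite nonconvex optimization. arXiv:2603.06369, 2026.

\end{thebibliography}
\end{document}
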